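# Termination of Linear Loops with Polynomial Constraints on a Half-Space of Real Inputs Is $\Pi^1_1$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia and Zhang studied loops with a linear update and polynomial constraints. They suggested that irrational rotations make termination over the reals harder than Hilbert's tenth problem. We determine the exact difficulty of termination when the real inputs range over a closed half-space. First, we prove an analogue of the Davis–Putnam–Robinson–Matiyasevich theorem. The sets of parameter values for which such a loop has a nonterminating input in the half-space are exactly the effectively analytic sets when the constraints are strict, and exactly the effectively $F_\sigma$ sets when they are non-strict. Second, we deduce that termination on the half-space is $\Pi^1_1$-complete in the first case and $\Pi^0_2$-complete in the second, even for a fixed update matrix. Finally, we show that the strict problem becomes arithmetical if either the half-space or the irrational rotations are removed. Xia and Zhang's conjecture concerns unrestricted real inputs, and for those we prove only this upper bound.

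## 1 Introduction

A basic question in program verification is how simple a loop must be before its termination can be decided. Tiwari [17] showed that termination on all real inputs is decidable for
$$\mathtt{P_0}:\qquad \textbf{while}\ (BX>b)\ \{X:=AX\},$$
and Braverman [3] treated rational and integer inputs. Xia and Zhang [18] kept the linear update and allowed polynomial constraints:
$$\mathtt{P_1}:\qquad \textbf{while}\ (P(X)>0)\ \{X:=AX\}.$$
Here $A$ is a rational matrix and $P(X)>0$ is a conjunction of polynomial inequalities with rational coefficients. As in [18], $\mathtt{P_1'}$ is the same loop with $\ge$ in place of $>$.

They proved that both loops have undecidable termination over $\mathbb Z$, gave a conditional algorithm over $\mathbb R$, and conjectured that termination of $\mathtt{P_1}$ over $\mathbb R$ is undecidable. Their reason was that polynomial conditions on the orbit of independent rotations should be harder than polynomial conditions on the integers.

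Several decidable cases have been found since. They include updates with real spectrum [8] and compact guard sets [13, 6]. On the negative side, Dai and Xia [5] showed that the set of nonterminating inputs need not be semi-algebraic. Karimov, Kelmendi, Ouaknine and Worrell [9, 10] showed that multiple reachability from a semi-algebraic set of inputs is undecidable. Their reductions, like that of [18], encode a single Diophantine equation, so they give hardness for the first level of the arithmetical hierarchy.

We study $\mathtt{P_1}$ and $\mathtt{P_1'}$ on the closed half-space
$$H=\{X : x_0\ge 0\},$$
where $x_0$ is one of the real program variables. Our contributions are the following.

First, we describe nontermination exactly. Call a variable a *parameter* if the update does not change it, and consider the values of some given parameters for which there is a nonterminating input in $H$. For $\mathtt{P_1}$ the sets obtained are precisely the $\Sigma^1_1$ sets, and for $\mathtt{P_1'}$ they are precisely the $\Sigma^0_2$ sets (Theorem 3). In particular they need not be Borel.

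Second, termination on $H$ is $\Pi^1_1$-complete for $\mathtt{P_1}$ and $\Pi^0_2$-complete for $\mathtt{P_1'}$. The same holds for termination on all nonnegative real inputs (Corollary 1). So a deterministic loop with one linear assignment and no branching has a termination problem outside the arithmetical hierarchy, and the choice between $>$ and $\ge$ changes its degree. We also obtain the degrees of the Positivity and Ultimate Positivity problems for linear recurrences with real parameters (Corollary 3).

Finally, we identify the causes of this hardness (Theorem 4). Without irrational rotations, termination of $\mathtt{P_1}$ on $H$ is no harder than Hilbert's tenth problem. This confirms, for inputs in $H$, the intuition of [18]. On unrestricted real inputs, termination is in $\Pi^0_2$. We prove no lower bound in that case, so we do not settle the conjecture of [18] in its original form.

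Section 2 describes effectively closed sets by polynomial transition relations. Section 3 is the main step, in which one polynomial inequality along a fixed orbit checks an infinite run of such a relation. Section 4 derives the results on loops. Section 5 gives the upper bounds and a conjecture, and Section 6 concludes.

## 2 Effectively Closed Sets and Hilbert's Tenth Problem

Throughout, $\mathbb N=\{1,2,\dots\}$ and $|\cdot|$ is the Euclidean norm.

**Definition 1.** A subset of $\mathbb R^\ell$ is $\Pi^0_1$ (*effectively closed*) if its complement is the union of a recursively enumerable set of open balls with rational centres and radii. It is $\Sigma^0_2$ if it is the union of a uniformly $\Pi^0_1$ sequence. It is $\Sigma^1_1$ (*effectively analytic*) if it equals
$$\{x:\ \exists f\in\mathbb N^{\mathbb N}\ \forall i\ge0\ \ x\in F_{f(1)\dots f(i)}\}\tag{1}$$
for a uniformly $\Pi^0_1$ family $(F_\tau)$ indexed by the finite sequences over $\mathbb N$.

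For subsets of $\mathbb N$ these are the usual classes. We refer to [12] for their standard properties. We use the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [11]: every recursively enumerable subset of $\mathbb N^m$ is a projection of the set of zeros, in positive integers, of an integer polynomial.

**Lemma 1.** *For every $\Pi^0_1$ set $F\subseteq\mathbb R^\ell$ there is an integer polynomial $g$ such that $F=\{x:\ g(x,w)\ge0\text{ for all }w\in\mathbb N^r\}$.*

*Proof.* The complement of $F$ is the union of the balls $|qx-a+a'|<\rho$, where $(q,a,a',\rho)$ ranges over a recursively enumerable subset of $\mathbb N^{2\ell+2}$. Let $f(q,a,a',\rho,w')$ be a polynomial for this subset given by the DPRM theorem. Put $w=(q,a,a',\rho,w')$ and
$$g=|qx-a+a'|^2+\rho^2(f^2-1).$$
For $w\in\mathbb N^r$, we have $g<0$ exactly when $f=0$ and $x$ lies in the ball. ∎

**Definition 2.** Let $h(x,s,s')$ be a rational polynomial, where $s,s'\in\mathbb R^D$.

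- An *exact run* for $x$ is a sequence $s_i\in[1,\infty)^D$ such that $h(x,s_i,s_{i+1})=0$ and $|s_i|$ is bounded by a polynomial in $i$.
- An *approximate run* for $x$ is a sequence of pairs $s_i,s_i'\in\mathbb R^D$ such that $|h(x,s_i,s_i')|+|s_i'-s_{i+1}|=O(2^{-i/2})$.

No initial state is prescribed. The next lemma therefore needs a process that recovers from an arbitrary real state.

**Lemma 2.** *For every $\Pi^0_1$ set $F$ there is a polynomial $h$ such that every $x\in F$ has an exact run, and every $x$ with an approximate run lies in $F$.*

*Proof.* Take $g$ from Lemma 1. We enumerate $\mathbb N^r$ repeatedly with an odometer $w_1,\dots,w_r$ whose base $M=w_{r+1}$ grows. For $1\le j\le r+1$, *move $j$* consists of these conditions:

- $g(x,w_1,\dots,w_r)\ge0$;
- $w_l\ge M$ and $w_l'=1$ for $l<j$;
- $w_j'=w_j+1$, and $w_j\le M$ if $j\le r$;
- $w_l'=w_l$ for $l>j$.

Write each inequality as $a\ge0$ and replace it by $a=(z-1)^2$, where $z$ is a new coordinate of the state $s$. Let $h_j$ be the sum of the squares of the equations of move $j$, and let $h=h_1\cdots h_{r+1}$.

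Suppose $x\in F$. Start with every $w_l=1$. Always use the least $j\le r$ with $w_j<M$, or $j=r+1$ if there is none. Put $z=1+\sqrt a$ for the inequalities of the current move, and $z=1$ for the others. This is an exact run.

Now suppose $x$ has an approximate run. At each step some $h_j$ is at most $h^{1/(r+1)}$. So the passage from $s_i$ to $s_{i+1}$ obeys some move up to an error $\epsilon_i$, where $\sum\epsilon_i<\infty$.

Let $j$ be the largest move used infinitely often. If $j\le r$, then $M$ converges and $w_j\to\infty$, which contradicts the condition $w_j\le M+\epsilon_i$. Hence move $r+1$ is used infinitely often and $M\to\infty$.

Fix $a\in\mathbb N^r$ and $0<\eta<1/4$. Take a use of move $r+1$ so late that the errors from it onwards total less than $\eta$, and that $M>1+\max a_l$ from then on. Afterwards each $w_l$, $l\le r$, stays within $\eta$ of the integer $\bar w_l$ obtained by making the same moves without error. Moreover, $\bar w_l$ is reset only when $\bar w_l>a_l$.

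We show by descending induction on $l$ that $\bar w$ takes the value $(1,\dots,1,a_l,\dots,a_r)$. For $l=r+1$ this happens just after move $r+1$. Suppose it has happened for some $l>1$. The entries of index at least $l$ stay fixed until the next move numbered at least $l$. That move does occur, and it requires $\bar w_{l-1}>a_{l-1}$. Until then $\bar w_{l-1}$ rises in unit steps, and when it first equals $a_{l-1}$ all lower entries are $1$. This completes the induction.

Thus $g(x,w)\ge-\eta$ at some $w$ whose coordinates are within $\eta$ of those of $a$. Letting $\eta\to0$ gives $g(x,a)\ge0$. Since $a$ was arbitrary, $x\in F$. ∎

## 3 Checking a Run with One Polynomial Inequality

**Notation 1.** For integers $B>d\ge2$, put $\varphi_j=2\arctan(j/B)$ and $\varphi=(\varphi_1,\dots,\varphi_d)$. The numbers $\cos\varphi_j$ and $\sin\varphi_j$ are positive rationals. Let
$$E_n=(n,\cos n\varphi_1,\sin n\varphi_1,\dots,\cos n\varphi_d,\sin n\varphi_d),$$
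and let $y(n)\in(-\pi,\pi]^d$ be the vector congruent to $n\varphi$ modulo $2\pi$.

The orbit $(E_n)$ does not depend on the run. The run will be written in advance into constant real parameters, and the loop condition will check it.

The idea is as follows. Suppose that $u=k/K$, where $k\in\mathbb Z^d$ and $k\cdot\varphi\equiv Kv\pmod{2\pi}$. Then $k\cdot y(n)\equiv nKv$. If both sides are small they are equal, and so $u\cdot y(n)/n=v$. Thus $u$ displays the number $v$ at every close return of $y(n)$ to $0$ in a long range of $n$. A much smaller change of $u$ makes it display a different number in a later range.

We use three groups of such vectors, called *registers*. Two of them display consecutive states of the run while the third is being rewritten. The pigeonhole principle guarantees that close returns occur, whatever the parameters are. A convexity condition prevents a register from changing its contents while it is in use.

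### 3.1 Choose the Rotation Angles

We need $K$ to be a very small power of $1/v$. This requires a nearly optimal linear independence measure for the angles. Such measures for logarithms of numbers close to $1$ are classical [2, 16, 4]. We prove the case we need by the usual Padé method.

**Lemma 3.** *If $B$ is large enough in terms of $d$, there is $c>0$ such that $|k\cdot\varphi|\ge c|k|^{-d-2}$ for all nonzero $k\in\mathbb Z^d$.*

*Proof.* In this proof $C\ge2$ is a sufficiently large constant depending only on $d$. Put $z=B^2$ and $\chi=\sum_jk_j\mathbf 1_{(0,j^2)}$. Then
$$k\cdot\varphi=B\int_0^{d^2}\frac{\chi(t)\,t^{-1/2}}{z+t}\,dt .$$
On each interval $((j-1)^2,j^2)$ the function $\chi$ is an integer constant, and at least one of these constants is nonzero. For $m\ge1$ let
$$G(t)=t^{m-1/2}\prod_{j=1}^d(t-j^2)^{m+e_j},$$
where the $e_j\in\{0,1\}$ are chosen so that $\chi G$ does not change sign.

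Write $G^{(m)}(t)/m!=t^{-1/2}V(t)$. If the product in $G$ is $\sum a_lt^l$, then $V=\sum a_l\binom{l+m-1/2}{m}t^l$. The number $4^m\binom{l+m-1/2}{m}$ is an integer, because it is a coefficient of $(1-4t)^{-l}(1-4t)^{-1/2}\in\mathbb Z[[t]]$. Hence $4^mV\in\mathbb Z[t]$. Also $\deg V\le d(m+1)$ and $|V(-z)|\le C^mz^{d(m+1)}$.

Integrate by parts $m$ times on each $(0,j^2)$. The boundary terms vanish, and we get
$$I:=\int_0^{d^2}\frac{\chi(t)\,t^{-1/2}V(t)}{z+t}\,dt=\int_0^{d^2}\frac{\chi(t)G(t)}{(z+t)^{m+1}}\,dt .$$
The last integrand has constant sign. For a lower bound we keep only the middle third of an interval on which $|\chi|\ge1$. This gives
$$C^{-m}z^{-m-1}\le|I|\le|k|\,C^mz^{-m-1}.$$

On the other hand, $I=V(-z)\,(k\cdot\varphi)/B+J$, where
$$J=\int_0^{d^2}\chi(t)\,t^{-1/2}\,\frac{V(t)-V(-z)}{t+z}\,dt .$$
Since $\int_0^{j^2}t^{l-1/2}dt=2j^{2l+1}/(2l+1)$, the number $J$ is rational, with denominator dividing $4^m\operatorname{lcm}(1,\dots,2d(m+1))$. This is at most $C^m$ by Chebyshev's bound. So $J=0$ or $|J|\ge C^{-m}$.

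Assume $z\ge C^{2d+6}$, and take the least $m\ge1$ with $(z/C^2)^m\ge2|k|$. Then $|I|\le C^{-m}/2$, so $|I-J|\ge|I|$ in both cases. Therefore
$$|k\cdot\varphi|\ge z^{-d-1}(C^2z^{d+1})^{-m}\ge z^{-d-1}(z/C^2)^{-m(d+2)}\ge z^{-d-1}(2z|k|)^{-d-2}.\qquad∎$$

From now on $B$ is as in Lemma 3, and $b=4/(d-1)$. Implied constants may depend on $d$ and $B$.

**Lemma 4.** *For every $\xi\in\mathbb R$ and $0<v\le1$ there is $k\in\mathbb Z^d$ with $|k|=O(v^{-b})$ such that $k\cdot\varphi$ is within $v$ of $\xi$ modulo $2\pi$.*

*Proof.* For each $l\ge0$, the pigeonhole principle gives a nonzero integer vector $k_l$ with $|k_l|=O(2^l)$ and $\delta_l:=|k_l\cdot\varphi|=O(2^{-(d-1)l})$. By Lemma 3, $1/\delta_l=O(2^{(d+2)l})$.

We may assume $|\xi|\le\pi$. Subtract from $\xi$ integer multiples of $\delta_0,\dots,\delta_m$ in turn, each time leaving a remainder smaller than the current $\delta_l$ in absolute value. The first multiplier is $O(1)$, and the $l$-th is at most $\delta_{l-1}/\delta_l=O(2^{3l})$. The resulting vector has length $O(2^{4m})$, and the final remainder is $O(2^{-(d-1)m})$. Take the least $m$ for which this last bound is at most $v$. ∎

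**Lemma 5.** *Let $u\in\mathbb R^d$ with $|u|\le1$, and let $\rho,v\in(0,1]$. There are $k\in\mathbb Z^d$ and a real $K\ge1$ such that*
$$K=O(\rho^{-1}v^{-b}),\qquad|k/K-u|\le\rho,\qquad k\cdot\varphi\equiv Kv\pmod{2\pi}.$$

*Proof.* Let $K_0=C_1\rho^{-1}v^{-b}$, where $C_1$ is a large constant. Let $k'$ be an integer vector nearest to $K_0u$. Apply Lemma 4 to $\xi=K_0v-k'\cdot\varphi$ to get $k''$, and put $k=k'+k''$. Then $k\cdot\varphi\equiv Kv$ for some $K$ with $|K-K_0|\le1$. Finally $|k-Ku|\le\sqrt d+|k''|+1\le\rho K$ if $C_1$ is large enough. ∎

### 3.2 Main Construction

Fix a polynomial $h$ as in Definition 2. We construct a polynomial $Q$ in four steps. The constants are not optimized.

**Step 0.** Put $R=3(D+2)$, $\Lambda=500R$ and $d=4\Lambda^3+1$, so that $b=\Lambda^{-3}$. The new parameters are a real $R\times d$ matrix $U$ and a real number $\nu$.

**Step 1.** Put $W(n)=\sum_j(1-\cos n\varphi_j)$, so that $\frac2{\pi^2}|y(n)|^2\le W(n)\le\frac12|y(n)|^2$. Define $Y(n)\in\mathbb R^d$ by applying to each $\sin n\varphi_j$ the Taylor polynomial of $\arcsin$ of order $1000d\Lambda^2$. Both $W$ and $Y$ are rational polynomials in $E_n$. For large $n$,
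$$|y(n)|\le n^{-1/(13d)}\quad\Longrightarrow\quad|Y(n)-y(n)|\le n^{-50\Lambda^2}.\tag{2}$$

The vector $UY(n)/n\in\mathbb R^R$ is the *reading* at time $n$. Split it into three *registers*
$$(\zeta_c,\xi_c,\kappa_c)\in\mathbb R\times\mathbb R^D\times\mathbb R,\qquad c\in\mathbb Z/3\mathbb Z .$$
We call $\zeta_c$ the *scale* and $\xi_c/\zeta_c$ the *state* of register $c$.

**Step 2.** Let $\Psi(n)$ be the disjunction of five clauses. The first two say that $n$ is not a close return:
$$1<nW(n)^{3d},\qquad\qquad1<n|UY(n)|^{6R}.$$
The others are $T_c$ for $c\in\mathbb Z/3\mathbb Z$. The clause $T_c$ *uses* registers $c$ and $c+1$, and it is the conjunction of
$$\big|\zeta_j^2+|\xi_j|^2-\kappa_j\big|<\zeta_j^{14},\qquad|\xi_j|^2<n^2\zeta_j^2\qquad(j=c,c+1),\tag{3}$$
$$n^{-3\Lambda}<|\zeta_c|<n^{-1},\qquad n^{-3\Lambda^2}<|\zeta_{c+1}|<|\zeta_c|^{\Lambda/2},\tag{4}$$
$$n\,\big|h(x,\ \xi_c/\zeta_c,\ \xi_{c+1}/\zeta_{c+1})\big|<1.\tag{5}$$

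**Step 3.** Multiply (5) by $|\zeta_c\zeta_{c+1}|^{\deg h}$. Every inequality now has the form $|f_1|<|f_2|$, where $f_1,f_2$ are rational polynomials in $x$, $U$, $E_n$ and $1/n$. Put $L=6\Lambda^2(7+\deg h)$. By (4), whenever a clause holds, each of its inequalities has $|f_2|\ge n^{-L}$.

For a clause $\Gamma$, sum over its inequalities to define $S_\Gamma$, and then define $\Phi$:
$$S_\Gamma=\sum\frac{f_1^2+n^{-2L-1}}{f_2^2+n^{-2L-1}},\qquad\Phi=\frac{\nu^2}{n}-7+\sum_\Gamma\frac1{S_\Gamma}.$$
All denominators are positive for $n\ge1$. Clearing them gives a rational polynomial $Q(x,U,\nu,E_n)$ with the same sign as $\Phi$.

For fixed $x$ and $U$, we say that $\Psi$ *holds with room* if there are numbers $\eta_n\to0$ such that, for each large $n$, some clause satisfies $|f_1|<\eta_n|f_2|$ in all its inequalities.

**Lemma 6.** *If $\Psi$ holds with room, then for some $\nu$ we have $Q>0$ for all $n\ge1$. If $Q\ge0$ at some $n\ge\max(1,\nu^2)$, then $\Psi(n)$ holds.*

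*Proof.* In the first case, each term of $S_\Gamma$ for the relevant clause is at most $\eta_n^2+1/n$. So $\Phi>0$ beyond a bound that does not depend on $\nu$, and a large $\nu$ handles the remaining $n$.

In the second case $\sum_\Gamma1/S_\Gamma\ge6$. One of the five clauses therefore has $S_\Gamma<1$, and all its inequalities hold. ∎

### 3.3 Write a Run into the Parameters

We obtain $U$ as a limit of successive corrections, in the manner of Khintchine's construction of singular systems [19].

**Lemma 7.** *If $x$ has an exact run $(s_i)$, then $\Psi$ holds with room for some $U$.*

*Proof.* Let $N_0$ be large. Put $N_i=N_0^{\Lambda^i}$ and $\varepsilon_i=N_{i+1}^{-2}$. For $N_{i-1}\le n<N_{i+1}$, we want register $i\bmod3$ to display
$$v_i=\big(\varepsilon_i,\ \varepsilon_is_i,\ \varepsilon_i^2(1+|s_i|^2)\big).$$
The coordinates of $s_i$ are at least $1$ and grow at most polynomially. So, for large $N_0$, every entry of $v_i$ lies in $[\varepsilon_i^2,N_{i+1}^{-3/2}]$.

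*Construction of a row.* Fix a row of $U$, belonging to register $c$. Let $i\ge2$ run through the integers congruent to $c$ modulo $3$, and let $v$ denote the entry of $v_i$ corresponding to this row. Apply Lemma 5 to $u_{i-3}$, $\rho=N_{i-2}^{-30}$ and $v$, taking $u_{i-3}=0$ the first time. This gives $u_i=k_i/K_i$.

The corrections total less than $1$, so the lemma applies at every stage. The $u_i$ converge to a vector $u$, which we take as the row. We have
$$|u-u_i|\le2N_{i+1}^{-30}=2\varepsilon_i^{15},$$
$$K_i=O(N_{i-2}^{30}\,\varepsilon_i^{-2b})=O(N_{i-1}^{34/\Lambda})=O(N_{i-1}^{1/(14R)}).$$

*The readings.* Let $n$ be large. If $nW(n)^{3d}\ge\sqrt n$ or $n|UY(n)|^{6R}\ge\sqrt n$, one of the first two clauses gives the required room. Otherwise $|y(n)|=O(n^{-1/(12d)})$, so (2) applies, and $|Uy(n)|=O(n^{-1/(12R)})$.

Suppose $N_{i-1}\le n<N_{i+1}$, and consider a row of register $i\bmod3$. By Lemma 5,
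$$k_i\cdot y(n)\equiv nK_iv\pmod{2\pi}.$$
The left side is $K_i\,u_i\cdot y(n)=O(n^{1/(14R)-1/(12R)})$. The right side is $O(n^{1/(14R)-1/2})$. Both tend to $0$, so they are equal for large $n$, and $u_i\cdot y(n)/n=v$.

Since $\varepsilon_i\ge n^{-2\Lambda^2}$, replacing $u_i$ by $u$ and $y$ by $Y$ costs $O(\varepsilon_i^{15})$. Hence register $i\bmod3$ reads $v_i+O(\varepsilon_i^{15})$.

*The clause.* Choose $i$ with $N_i\le n<N_{i+1}$. The conclusion above applies to both $i$ and $i+1$. We check that every ratio $|f_1/f_2|$ in $T_{i\bmod 3}$ tends to $0$.

In the first inequality of (3), the left side is $O(\varepsilon_j^{15})$ and the right side is asymptotic to $\varepsilon_j^{14}$, for $j=i,i+1$. For the second inequality, $|s_j|=O(\log n)$, because $j=O(\log\log n)$. For (4), we have $n^{-2\Lambda}\le\varepsilon_i<n^{-2}$ and $\varepsilon_{i+1}=\varepsilon_i^\Lambda$. For (5), the states read differ from $s_i$ and $s_{i+1}$ by $O(n^{-3})$, so the value of $h$ is $O(n^{-2})$. ∎

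### 3.4 Read a Run from the Parameters

In this subsection $x$ and $U$ are arbitrary but fixed, and we assume that $\Psi(n)$ holds for all large $n$. Implied constants may depend on $U$.

**Lemma 8.** *For every large integer $t$ there is an integer $p_t\in[2^{t/2},2^t]$ such that $|y(p_t)|=O(2^{-t/(5d)})$ and $|Uy(p_t)|=O(2^{-t/(5R)})$.*

*Proof.* Put $N=2^t$. The points $(y(n),Uy(n))$, $1\le n\le N$, lie in a fixed bounded set. Cover it by $O(N^{2/5})$ boxes with side $N^{-1/(5d)}$ in the first $d$ coordinates and side $N^{-1/(5R)}$ in the last $R$.

Some box contains the points of at least $\sqrt N+1$ indices. Let $n<n'$ be the least and greatest of them, and put $p_t=n'-n$. The vector $y(n')-y(n)$ is small and congruent to $p_t\varphi$, so it equals $y(p_t)$. ∎

The next lemma rests on the fact that a paraboloid contains no three distinct collinear points.

**Lemma 9.** *For every large $t$ there are an integer $m_t\in[2^{t/2},9\cdot2^t]$ and a clause $T_{c_t}$ holding at $m_t$, with the following property. If a register is used by both $T_{c_t}$ and $T_{c_{t+1}}$, then its scales at $m_t$ and $m_{t+1}$ have ratio $1+O(4^{-t})$, and its states differ by $O(2^{-t})$.*

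*Proof.* Put $N=2^t$, $p=p_t$, $p'=p_{t+1}$, and $n_a=ap+p'$ for $a=1,\dots,7$. Then $\sqrt N\le n_a\le9N$ and $y(n_a)=ay(p)+y(p')$.

So (2) applies at each $n_a$, and both $n_aW(n_a)^{3d}$ and $n_a|UY(n_a)|^{6R}$ are $O(N^{-1/5})$. The first two clauses therefore fail. Hence one clause $T_{c_t}$ holds at three of the seven times. Let $m_t$ be one of these three.

Fix a register used by $T_{c_t}$, and let $\sigma(n)$ be the corresponding block of $Uy(n)/n$. Then
$$\sigma(n_a)=\lambda_a\sigma(p)+(1-\lambda_a)\sigma(p'),\qquad\lambda_a=ap/n_a\in(0,1).$$
For $a\ne a'$ we have $|\lambda_a-\lambda_{a'}|\ge pp'/(n_an_{a'})\ge1/(81N)$.

At each of the three times $n$, conditions (3) and (4) give $n^{-3\Lambda^2}<|\zeta|<1/n$ and $|\xi|<1$. By (2), the reading of the register differs from $\sigma(n)$ by $o(\zeta^{14})$. Let $\zeta_*<N^{-1/2}$ be the largest of the three values $|\zeta|$, and put $q(\zeta,\xi,\kappa)=\zeta^2+|\xi|^2-\kappa$. By (3), $|q(\sigma(n))|\le2\zeta_*^{14}$ at all three times.

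The function $\lambda\mapsto q(\lambda\sigma(p)+(1-\lambda)\sigma(p'))$ is a polynomial of degree at most $2$. Its coefficient of $\lambda^2$ is $\delta^2$, where $\delta$ is the distance between the $(\zeta,\xi)$-parts of $\sigma(p)$ and $\sigma(p')$. Lagrange interpolation at the three values $\lambda_a$ gives $\delta^2=O(N^2\zeta_*^{14})$. Thus
$$\delta=O(N\zeta_*^7)=O(\zeta_*N^{-2}).$$

It follows that the $(\zeta,\xi)$-parts of $\sigma(p)$, of $\sigma(p')$ and of the three readings all lie within $O(\zeta_*N^{-2})$ of each other. In particular $|\zeta(m_t)|/\zeta_*\to1$. So the pair $(\zeta,\xi)$ read at $m_t$ is within $O(|\zeta(m_t)|4^{-t})$ of the corresponding parts of both $\sigma(p_t)$ and $\sigma(p_{t+1})$.

If the register is also used by $T_{c_{t+1}}$, compare its two readings through $\sigma(p_{t+1})$. This gives the claim on scales. The states then differ by $O((1+|\xi/\zeta|)4^{-t})$, and $|\xi/\zeta|<m_t\le9\cdot2^t$ by (3). ∎

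**Lemma 10.** *The point $x$ has an approximate run.*

*Proof.* Lift the residues $c_t$ to integers with $|c_{t+1}-c_t|\le1$, and read register numbers modulo $3$. Only large $t$ are considered. By Lemma 9, if a register is used at every stage from $t$ to $t'$, then $\log|\zeta|$ changes by $O(4^{-t})$ and the state changes by $O(2^{-t})$, uniformly in $t'$.

*The sequence $c_t$ never falls twice without rising in between.* Suppose that $c_t=i+1$, $c_{t+1}=\dots=c_{t'}=i$ and $c_{t'+1}=i-1$. By (4) at $m_{t'+1}\ge2^{t/2}$, the scale of register $i$ is below $2^{-\Lambda t/4}$ in absolute value. This register is in use from stage $t+1$ to stage $t'+1$, so its scale at $m_{t+1}$ is $O(2^{-\Lambda t/4})$.

By (4) again, the scale of register $i+1$ is $O(2^{-\Lambda^2t/8})$ at $m_{t+1}$, and hence also at $m_t$. But (4) at $m_t$ bounds it below by $(9\cdot2^t)^{-3\Lambda}$. Since $\Lambda>24$, this is impossible for large $t$. Consequently
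$$c_{t'}\ge c_t-1\qquad\text{for all }t'\ge t.\tag{6}$$

*The sequence $c_t$ tends to infinity.* By (6), it is enough to show that it is unbounded above. If it had a maximum $i$, it would eventually stay in $\{i-1,i\}$. Register $i$ would then be in use forever, so its scale would stay away from $0$. This contradicts $|\zeta|<1/m_t$.

*The run.* For large $i$, let $t_i$ be the stage following the last one with $c_t=i-1$. Then $c_{t_i}=i$, and the $t_i$ increase strictly. Since $c_{t_{i+1}-1}=i$, inequality (6) shows that $c_t\in\{i,i+1\}$ for $t_i\le t\le t_{i+1}$. So register $i+1$ is in use throughout this interval.

Let $s_i$ and $s_i'$ be the states of registers $i$ and $i+1$ at time $m_{t_i}$. Then $|s_i'-s_{i+1}|=O(2^{-t_i})$, and (5) gives $|h(x,s_i,s_i')|<2^{-t_i/2}$. As $t_i\ge i-O(1)$, this is an approximate run. ∎

### 3.5 Correctness

**Theorem 1.** *For every $\Sigma^0_2$ set $S\subseteq\mathbb R^\ell$ there are $d$, $B$ and a rational polynomial $Q$ such that the following are equivalent.*

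1. *$x\in S$.*
2. *For some real vector $u$, $Q(x,u,E_n)>0$ for all $n\ge1$.*
3. *For some real vector $u$, $Q(x,u,E_n)\ge0$ for all large $n$.*

*Proof.* Suppose first that $S$ is $\Pi^0_1$. Apply the construction to the polynomial $h$ of Lemma 2, and let $u=(U,\nu)$. Lemmas 2, 7 and 6 show that 1 implies 2. Clearly 2 implies 3. Lemmas 6, 10 and 2 show that 3 implies 1.

In general, write $S=\bigcup_jF_j$ with $F_j$ uniformly $\Pi^0_1$. Apply the first case to the $\Pi^0_1$ set $\{(x,j):j\in\mathbb N,\ x\in F_j\}$, and count $j$ among the coordinates of $u$. ∎

## 4 Nontermination Sets and Completeness

A strict inequality can remove one value of a parameter at each step. Removing a countable dense set from an interval leaves room to encode all of $\mathbb N^{\mathbb N}$, as continued fractions do for the irrationals.

**Theorem 2.** *For every $\Sigma^1_1$ set $S\subseteq\mathbb R^\ell$ there are $d$, $B$ and a rational polynomial $Q$ such that*
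$$x\in S\iff\exists u\ \forall n\ge1\quad Q(x,u,E_n)>0 .$$

*Proof.* Write $S$ in the form (1). We first choose angles that will serve for every $\Pi^0_1$ subset of $\mathbb R^{\ell+1}$. Let $(F^{(e)})_{e\in\mathbb N}$ be a uniform enumeration of these sets. Apply Theorem 1 to the $\Pi^0_1$ set $\{(e,x,\theta):e\in\mathbb N,\ (x,\theta)\in F^{(e)}\}$. This fixes $d$, $B$ and a polynomial $Q'$.

The number $\exp(\mathrm i\varphi_1)=(B+\mathrm i)/(B-\mathrm i)$ lies in $\mathbb Q(\mathrm i)$ and is not $\pm1$ or $\pm\mathrm i$, so it is not a root of unity. Hence the rationals $a_n=\cos n\varphi_1$, $n\ge1$, are distinct and form a dense subset $\Omega$ of $[-1,1]$.

We define a computable family of open intervals $J_\tau$. The interval $J_\emptyset$ has endpoints $a_1$ and $a_2$. Suppose $J_\tau$ is given and $\tau$ has length $i$. Compute an increasing two-sided sequence in $\Omega\cap J_\tau$ that tends to both endpoints, and that contains $a_{i+1}$ if $a_{i+1}\in J_\tau$. Enumerate the open intervals between consecutive terms as $J_{\tau1},J_{\tau2},\dots$.

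Every point of $\overline{J_\emptyset}\setminus\Omega$ lies in $\bigcap_iJ_{f(1)\dots f(i)}$ for exactly one $f\in\mathbb N^{\mathbb N}$. Conversely, for each $f$ this intersection misses $\Omega$. It is also nonempty, because $\overline{J_{\tau j}}\subset J_\tau$. Therefore the $\Pi^0_1$ set
$$F=\{(x,\theta):\ \theta\in\overline{J_\emptyset},\ \text{ and }x\in F_\tau\text{ whenever }\theta\in J_\tau\}$$
satisfies $S=\{x:\ \exists\theta\notin\Omega\ \ (x,\theta)\in F\}$.

Choose $e$ with $F=F^{(e)}$, and put
$$Q=(\theta-\cos n\varphi_1)^2\,Q'(e,x,\theta,u,E_n).$$
This is positive for all $n$ exactly when $\theta\notin\Omega$ and $Q'$ is positive for all $n$. Counting $\theta$ among the coordinates of $u$ finishes the proof. ∎

**Definition 3.** Let $x\in\mathbb R^\ell$ be a list of some of the parameters of a loop. The *nontermination set in $x$* is the set of values of $x$ that extend to a nonterminating input in $H$.

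**Theorem 3.** *The nontermination sets of loops $\mathtt{P_1}$, for inputs in $H$, are exactly the $\Sigma^1_1$ sets. Those of loops $\mathtt{P_1'}$ are exactly the $\Sigma^0_2$ sets. In both cases it suffices to use three constraints and a matrix whose eigenvalues have modulus $1$.*

*Proof.* For $\mathtt{P_1}$, the nonterminating inputs in $H$ form an effective $G_\delta$ set, and projections of such sets are $\Sigma^1_1$. For $\mathtt{P_1'}$ they form a $\Pi^0_1$ set. By compactness, its intersections with the balls $|X|\le M$ have uniformly $\Pi^0_1$ projections, so its projection is $\Sigma^0_2$.

Conversely, given $S$, take $Q$ from Theorem 2 for $\mathtt{P_1}$ and from Theorem 1 for $\mathtt{P_1'}$. The loop has parameters $x,u,e$ and further variables $t,q,c_j,s_j$ for $1\le j\le d$. Its update rotates each $(c_j,s_j)$ through $\varphi_j$ and sets
$$(t,q):=(t+e,\ q+2t+e).$$
This is a rational linear map with eigenvalues of modulus $1$. It preserves
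$$G=(e-1)^2+(qe-t^2)^2+\sum_j(c_j^2+s_j^2-1)^2 .$$
The constraint polynomials are
$$2e-1,\qquad1-tG,\qquad Q(x,u,t,c_1,s_1,\dots,c_d,s_d).$$

On a nonterminating input we have $e\ge1/2$, so $t\to\infty$, and hence $G=0$. This way of forcing an equation follows [18, Section 2]. Now replace the coordinate $q$ by the rational linear form
$$x_0=-(q-2t+e)-\sum_j(e-c_j\cos\varphi_j-s_j\sin\varphi_j).$$
When $G=0$, it equals
$$-(t-1)^2-\tfrac12\sum_j\big|(c_j,s_j)-(\cos\varphi_j,\sin\varphi_j)\big|^2 .$$

So a nonterminating input in $H$ must have $x_0=0$, $e=1$ and $(t,c_1,\dots,s_d)=E_1$. From such an input the first two constraints always hold, and the third tests $Q(x,u,E_n)$ for $n=1,2,\dots$. The nontermination set in $x$ is therefore $S$. ∎

**Corollary 1.** *Termination on all inputs in $H$ is $\Pi^1_1$-complete for $\mathtt{P_1}$ and $\Pi^0_2$-complete for $\mathtt{P_1'}$, under many-one reductions. In each case hardness holds for one fixed matrix and three constraints of bounded degree. The same is true of termination on all nonnegative real inputs.*

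*Proof.* The upper bounds in Theorem 3 are uniform in the loop, and they apply equally to nonnegative inputs. For hardness, apply Theorem 3 to a $\Sigma^1_1$-complete, respectively $\Sigma^0_2$-complete, set $S\subseteq\mathbb N$. Substituting an integer for $x$ gives a loop that terminates on $H$ exactly when that integer is not in $S$.

For nonnegative inputs, write each coordinate of $u$ as a difference of two parameters. The other coordinates of the relevant input are already nonnegative. ∎

**Remark 1.** A $\Pi^1_1$-complete set is not arithmetical. Hence no sound method for proving termination of $\mathtt{P_1}$ on $H$ is complete if it uses finite certificates whose validity is an arithmetical property. This excludes, for example, every class of ranking functions and invariants with finite descriptions and decidable verification conditions.

**Corollary 2.** *Some loop $\mathtt{P_1}$ has a nontermination set that is not Borel. Some loop $\mathtt{P_1}$ terminates on every hyperarithmetical input in $H$, and so on every algebraic or computable one, but not on every input in $H$.*

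*Proof.* There are $\Sigma^1_1$ sets that are not Borel, and the set of reals that are not hyperarithmetical is $\Sigma^1_1$ [12]. Apply Theorem 3 to these sets. ∎

The construction also applies to sign problems for linear recurrences. These have been studied for given initial terms [14, 15] and for neighbourhoods of them [1].

**Corollary 3.** *Given a linear recurrence with rational coefficients whose initial terms lie in $\mathbb Q[u_1,\dots,u_m]$, consider whether some $u\in\mathbb R^m$ makes*

1. *all terms positive;*
2. *all terms nonnegative;*
3. *all but finitely many terms nonnegative.*

*The first problem is $\Sigma^1_1$-complete and the other two are $\Sigma^0_2$-complete. Each is hard for a fixed $m$ and a fixed recurrence whose characteristic roots have modulus $1$.*

*Proof.* The upper bounds follow as in Theorem 3, with a further union over the starting index in the third case. The sequence $Q(x,u,E_n)$ satisfies a rational recurrence that depends only on $\varphi$ and $\deg Q$, and its characteristic roots have modulus $1$. Apply Theorems 2 and 1 to complete subsets of $\mathbb N$. ∎

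## 5 Upper Bounds and a Conjecture

Both the irrational rotations and the restriction on the inputs are needed for $\Pi^1_1$-hardness.

**Theorem 4.** *For loops $\mathtt{P_1}$ the following hold.*

1. *Among loops for which some power of $A$ has only real eigenvalues, nontermination on $H$ is recursively enumerable.*
2. *For arbitrary $A$, termination on all real inputs is in $\Pi^0_2$.*

*Proof.* 1. We use leading terms, as in [18, 8]. Compute $T$ such that the eigenvalues of $A^T$ are nonnegative reals. For each constraint $P_j$ and each $0\le r<T$, and for $n$ at least the dimension, $P_j(A^{Tn+r}X)$ is a sum of terms $C(X)n^a\rho^n$. Here $\rho>0$ and the coefficients of the polynomial $C$ are real algebraic numbers.

Guess a leading term for each sum, and an integer $M$. Require that the faster-growing terms have coefficient $0$, that the leading coefficient is at least $1/M$, and that all coefficients are at most $M$ in absolute value. From these data one computes $n_0$ such that all constraints are positive after step $n_0$. Require also that $X\in H$ and that the constraints hold up to step $n_0$.

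These requirements form a semi-algebraic system, whose satisfiability is decidable. The loop has a nonterminating input in $H$ exactly when one of the guesses is satisfiable.

2. The sequences $P_j(A^nX)$ satisfy a computable rational recurrence, of order $m$ say, that does not depend on $X$. Compute $T$ such that every root of unity that is a quotient of nonzero characteristic roots has order dividing $T$.

By the Skolem–Mahler–Lech theorem [7], a nonzero complex exponential polynomial has finitely many zeros in $\mathbb N$ if no quotient of two distinct bases is a root of unity. So each subsequence $P_j(A^{Tn+r}X)$ either has finitely many zeros or vanishes for all $n\ge m$.

It follows that the loop is nonterminating exactly when, for some integer $M\ge1$, there is $X$ with
$$|X|\le M,\qquad\sum_{n=m}^{2m-1}P_j(A^{Tn+r}X)\ge\frac1M\ \ \text{for all }j\text{ and }0\le r<T,$$
$$P_j(A^nX)\ge0\ \ \text{for all }j\text{ and }n\ge0 .$$
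Indeed, a nonterminating input satisfies these conditions for some $M$. Conversely, they make every constraint eventually positive, so a later point of the orbit is a nonterminating input.

By compactness, the system for a given $M$ is satisfiable exactly when all its finite subsystems are, and each of these questions is decidable. Thus nontermination is in $\Sigma^0_2$. ∎

Our lower bounds use the half-space only to fix the starting point of the counter and the rotations. If the rotations may start anywhere, the orbit need not make the close returns of Lemma 8, and the registers may never be read. We expect that further constraints can overcome this, which would give the following strengthening of the conjecture in [18].

**Conjecture.** Termination of $\mathtt{P_1}$ on all real inputs is $\Pi^0_2$-complete.

## 6 Conclusion

One polynomial inequality along the orbit of a counter and finitely many rotations can check an infinite computation stored in real parameters. For inputs in a closed half-space, this identifies the nontermination sets of $\mathtt{P_1}$ and $\mathtt{P_1'}$ as the $\Sigma^1_1$ and $\Sigma^0_2$ sets. Termination on the half-space is accordingly $\Pi^1_1$-complete and $\Pi^0_2$-complete. Our matrices are fixed but very large, and we do not know how few rotations suffice.
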